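# Leverage-capped decorrelated forward regression: screening in O(s) steps under up to n/2 factors of any strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Decorrelated forward (DF) regression whitens the sample before running forward selection. Its existing screening bound grows with a high power of the condition number of the raw covariance matrix, so it shows no benefit from decorrelation. We reweight the columns inside the decorrelator by a D-optimality criterion, which caps every column leverage. The resulting path contains all $s$ important predictors after $O(sL/\phi)$ steps. Here $\phi$ is the smallest eigenvalue of the covariance matrix, and $L$ is the largest predictor variance left after removing the best $n/2$ latent factors. Nothing is assumed about the loadings or strengths of the factors, and they are not estimated. The order of the bound is attained. On a one-factor design where the new procedure needs $O(s)$ steps, both DF and ordinary forward regression can need polynomially many more. The proof rests on the stability of the D-optimal matrix under rank-one perturbations. We also sharpen the bound for the original DF algorithm, correct its extension to nonlinear links, and give a stopping rule that selects the true model exactly.

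## 1 Introduction

### 1.1 Problem formulation

Forward screening is useful only if the important predictors enter early. Consider $n$ independent observations from the mean regression model
$$Y=E(Y\mid x)+\varepsilon,\qquad g\{E(Y\mid x)\}=x^\top\beta, \tag{1}$$
where $\beta\in\mathbb R^p$ has support $\mathcal S$ of size $s\ge1$. Write $X$ for the $n\times p$ design and $\Sigma=E(xx^\top)$. Let $k_0$ be the first step at which a forward path contains $\mathcal S$.

Jiang, Ma and Wang (2024), hereafter JMW, multiply the data by $(XX^\top/p+\lambda I_n)^{-1/2}$ and then apply forward regression (FR). Their main theorem for this DF procedure asserts that, with probability approaching one,
$$k_0\le s+c_0\sigma_n^2n^{4.5\tau+2\kappa}. \tag{2}$$
Here $\sigma_n^2$ is the second moment of the response, the nonzero coefficients are at least of order $n^{-\kappa}$, and the condition number of $\Sigma$ is $O(n^\tau)$. The bound charges for all the correlation in $\Sigma$. We ask how much of that charge a decorrelator can remove.

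### 1.2 Main results and contributions

Let $\phi=\lambda_{\min}(\Sigma)>0$, and define
$$L_K=\min\Big\{\max_j(\Sigma-M)_{jj}:\ 0\preceq M\preceq\Sigma,\ \operatorname{rank}(M)\le K\Big\},\qquad L=L_{\lfloor n/2\rfloor}.$$
Thus $L_0=\max_j\Sigma_{jj}$, and $L_K$ is at most the $(K+1)$th largest eigenvalue of $\Sigma$. In a $K$-factor model, $L_K$ is at most the largest idiosyncratic variance.

Our contributions are as follows.

(i) We introduce leverage-capped DF (LC-DF). With no ridge term it has no tuning parameter, and under a minimum signal condition it satisfies
$$k_0\le C\,sL/\phi\qquad\text{once}\qquad n\ge C\,(sL/\phi)\log p. \tag{3}$$
The $n/2$ largest eigenvalues of $\Sigma$ are unrestricted (Theorem 1).

(ii) The order of (3) is attained. Neither DF nor FR satisfies (3), even with one factor, so no sharper analysis of those algorithms can yield it (Proposition 3).

(iii) For linear models under the conditions of JMW, the right side of (2) is at least of order $sn^{4\tau}$. We obtain $O(sn^{\tau})$ for DF itself and $O(sn^{\tau/2})$ for LC-DF (Corollary 1).

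(iv) We show that (2) can fail for nonlinear links (Proposition 1). Our results cover such links for Gaussian predictors by leaving the response untransformed. We also give a stopping rule that returns exactly $\mathcal S$ (Theorem 2).

### 1.3 Related literature

Wang (2009) established sure screening for FR, and Kozbur (2020) obtained model sizes linear in $s$ under sparse eigenvalue conditions. For orthogonal matching pursuit, Zhang (2011a) and Somani et al. (2018) bound the number of steps by $s$ times a restricted condition number, up to a logarithm. Foster, Karloff and Thaler (2015) construct bad instances for FR. Lin, Mirrokni and Woodruff (2026) give conditional hardness results for improving the worst-case dependence on the condition number. These upper bounds involve the conditioning of the raw design, which a single factor can make arbitrarily poor.

The Puffer transform (Jia and Rohe, 2015), HOLP (Wang and Leng, 2016), the Trim transform (Ćevid, Bühlmann and Meinshausen, 2020) and DF all use functions of $XX^\top$. Nouraie and Muller (2026) review such left transforms. When $p\gg n$, a factor shared by few predictors is almost invisible in $XX^\top$. Factor adjustment (Fan, Ke and Wang, 2020) likewise needs factors that can be estimated.

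For the Lasso, Kelner et al. (2023) allow $K$ large eigenvalues at an additive cost of order $K/n$ in prediction risk, up to logarithms. Kelner et al. (2024) also allow unknown idiosyncratic scales, using a sample of order $(s^2+K)\log p$. Those results concern prediction and do not bound a forward path. We borrow their device of splitting off a low-rank part of $\Sigma$.

Our weights come from the equivalence theorem of Kiefer and Wolfowitz (1960). Gillis and Vavasis (2015) used the associated minimum-volume ellipsoid to precondition a greedy algorithm for nonnegative matrix factorization. To our knowledge, its sparse eigenvalue bound (Proposition 2) and the consequence (3) are new. Among our tools, deriving stability from strong concavity is a familiar idea (Bousquet and Elisseeff, 2002), and Lemma 3 is a dyadic count in the spirit of Zhang (2011a). Least squares under an unknown link goes back to Brillinger (1983) and Li and Duan (1989). The stopping rule follows Efroymson (1960) and Zhang (2011b).

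### 1.4 Organization and notation

Section 2 presents the procedure and its theory. Section 3 gives examples showing sharpness, and Section 4 discusses limitations. Proofs are in the Supplementary material.

The $j$th column of $X$ is $X_j$, and $X_{\mathcal D}$ collects the columns indexed by $\mathcal D$. We write $P(\cdot)$ for the projection onto a subspace or a column space, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. "With probability approaching one" is shortened to w.p.a.1. The constants $c,C>0$ may change between occurrences and depend only on the constants in the conditions being assumed. All other quantities may vary with $n$.

## 2 Methodology

We first settle which response to use. JMW regress on $g(Y)$, after moving $Y$ into the domain of $g$. Their conditions are the following.

- $(A_1)$ is Condition $(B_1)$ below, with an exponential rate.
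- $(A_2)$ requires $\min_{\mathcal S}|\beta_j|\ge cn^{-\kappa}$ and $cn^{-\tau/2}I\preceq\Sigma\preceq Cn^{\tau/2}I$.
- $(A_3)$ requires $\bar k^{1/2}n^{5\tau+2\kappa}\log^2n\log p=o(n)$, $\bar kn^{3\tau/4}\log p=o(n^{1/2})$ and $n^{3\tau/2}\lambda\to0$, where $\bar k=s+\sigma_n^2n^{4.5\tau+2\kappa}$.
- $(A_4)$ bounds the displacement of $Y$ by $O(n^{-1/2})$ and the difference quotients of $g$ by $O(\log n)$.
- $(A_5)$ makes $\varepsilon$ conditionally sub-exponential and $x$ sub-Gaussian, with fixed constants.

Model (1) does not determine $E\{g(Y)\mid x\}$, and the transformation can erase the signal.

**Proposition 1.** *There is a model (1) with $s=1$, $x\sim N(0,I_p)$, $p=n^5$, bounded errors and a smooth link with $1/2\le g'\le3/2$, which has the following properties for any $\lambda\to0$. It satisfies $(A_1)$–$(A_5)$ with $\tau=0$, $\kappa=1/20$ and constant $\sigma_n$. Yet DF applied to $g(Y)$ has $k_0>n^{1/4}$ w.p.a.1.*

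For this model (2) would give $k_0=O(n^{1/10})$. We therefore work with the original response vector $\mathbf Y$.

### 2.1 LC-DF regression

Fix $\lambda\ge0$; the default is $\lambda=0$. For $w\in[0,\infty)^p$ put
$$V_w=p^{-1}I_p+\operatorname{diag}(w),\qquad G(w)=XV_wX^\top+\lambda I_n.$$
DF uses $\Psi=G(0)^{-1/2}$. LC-DF uses
$$\Psi=G(\hat w)^{-1/2},\qquad \hat w\in\arg\max_{w\ge0}\{\log\det G(w)-2n\|w\|_1\}. \tag{4}$$
If $G(0)\succ0$, a maximizer exists, and $G(\hat w)$ is unique by strict concavity of $\log\det$. Problem (4) is a standard determinant maximization (Vandenberghe, Boyd and Wu, 1998). Its optimality conditions are
$$X_j^\top G(\hat w)^{-1}X_j\le2n\ \text{ for all }j,\qquad\text{with equality if }\hat w_j>0. \tag{5}$$
At $w=0$ these leverages average at most $n$. If none exceeds $2n$, LC-DF coincides with DF.

> **Algorithm 1: LC-DF algorithm**
>
> **Initialization:** Input $(X,\mathbf Y)$ and $\lambda$. Set $\hat{\mathcal S}_0=\emptyset$.
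>
> **(i) Capped decorrelation.** Compute $\Psi$ from (4). Put $\mathbb X=\Psi X$, $\mathbb Y=\Psi\mathbf Y$ and $DR(\mathcal D)=\|\mathbb Y-P(\mathbb X_{\mathcal D})\mathbb Y\|^2$.
>
> **(ii) Forward selection.** For $k=1,\dots,n$, form $\hat{\mathcal S}_k$ by adding an index $j\notin\hat{\mathcal S}_{k-1}$ that minimizes $DR(\hat{\mathcal S}_{k-1}\cup\{j\})$.

We write $\hat\beta_k$ for the least squares coefficient of $\mathbb Y$ on the columns in $\hat{\mathcal S}_k$, padded with zeros.

### 2.2 Asymptotics of LC-DF screening

Define
$$\rho=\frac{L+\lambda}{\phi},\qquad \alpha=\frac{L+\lambda}{\phi+\lambda},\qquad \rho_0=\frac{\alpha L_0}{\phi}.$$
We impose three conditions.

- $(B_1)$ The vector $\Sigma^{-1/2}x$ is spherically symmetric. For some constant $c_1\ge1$, all eigenvalues of $X\Sigma^{-1}X^\top/p$ lie in $[1/c_1,c_1]$ w.p.a.1.
- $(B_2)$ $Y=\mu x^\top\beta+\zeta+\varepsilon$, where $\mu\ne0$ and $E(e^{t\varepsilon}\mid x)\le e^{t^2\sigma^2/2}$ for all $t$. Either $\zeta=0$, or all of the following hold: $x$ is Gaussian, $\zeta$ is independent of $x$ given $x^\top\beta$, $E(\zeta x^\top\beta)=0$, and $E\zeta^4\le\sigma^4$.
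- $(B_3)$ $s\rho\log p\le cn$, for a sufficiently small constant $c$.

Condition $(B_1)$ holds for every centered Gaussian design with $p\ge2n$. It forces $p\ge n$. Since $\operatorname{tr}(\Sigma-M)\ge(p-K)\phi$ in the definition of $L_K$, it follows that $L\ge\phi/2$. Hence $\rho\ge\alpha\ge1/2$ and $\rho_0\ge1/2$.

Condition $(B_2)$ contains the linear model, with $\mu=1$ and $\zeta=0$. For Gaussian $x$ it also contains model (1) with heteroscedastic sub-Gaussian errors, subject to the fourth moment bound. Take $\zeta=g^{-1}(x^\top\beta)-\mu x^\top\beta$, where $\mu$ is the population least squares slope. This slope is nonzero for every strictly monotone link, and the link need not be known. In logistic, Poisson and other generalized linear models we may take $\zeta=Y-\mu x^\top\beta$ and $\varepsilon=0$, so four moments suffice.

For bounded $\rho$, Condition $(B_3)$ allows $s\log p$ of order $n$. Condition $(A_3)$ requires $s\log p=o(n^{1/2})$.

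The cap (5) controls the column norms by construction. The difficulty is to show that this data-dependent shrinkage does not also suppress a sparse direction.

**Proposition 2.** *Assume $(B_1)$, and let $m$ be an integer with $\rho\le m\le cn/\log p$. For LC-DF, w.p.a.1,*
$$\|\Psi\|^2\le\frac{c_1}{\phi+\lambda},\qquad \max_j\|\mathbb X_j\|^2\le2n,\qquad \|\mathbb Xu\|^2\ge\frac{cn}{\rho}\|u\|^2\ \text{ for all $m$-sparse }u.$$
*For DF and $\rho_0\le m\le cn/\log p$, the same holds with $2n$ replaced by $CnL_0/(\phi+\lambda)$.*

Put $b=|\mu|\min_{j\in\mathcal S}|\beta_j|$. Our main result bounds the length of the path.

**Theorem 1.** *Assume $(B_1)$–$(B_3)$. There is a deterministic integer $k^*\le Cs\rho$ such that LC-DF satisfies, w.p.a.1,*
$$\|\hat\beta_{k^*}-\mu\beta\|^2\le C\,\frac{\alpha\sigma^2s\rho\log p}{n\phi}. \tag{6}$$
*If $b^2$ exceeds the right side of (6), then w.p.a.1*
$$k_0\le Cs\,\frac{L+\lambda}{\phi}.$$
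*For the original DF algorithm, replace $\rho$ by $\rho_0$ in $(B_3)$, in the bound on $k^*$ and in (6). The conclusion is then $k_0\le Cs\rho_0$.*

**Corollary 1.** *Let $g$ be the identity, assume $(A_1)$–$(A_5)$, and let $\sigma_n$ be bounded away from zero. Then, w.p.a.1, $k_0\le Csn^\tau$ for DF and $k_0\le Csn^{\tau/2}$ for LC-DF.*

**Remark 1.** In a linear model, $\sigma_n^2\ge\beta^\top\Sigma\beta\ge csn^{-\tau/2-2\kappa}$. Corollary 1 therefore lowers the exponent $4.5\tau$ in (2) to $1.5\tau$ for DF and to $\tau$ for LC-DF. It also removes the signal strength from the bound. For example, with $s$ fixed, $\tau=0$ and $\sigma_n\asymp1$, it replaces $O(n^{2\kappa})$ by $O(1)$.

**Remark 2.** Suppose that $\Sigma=BB^\top+\Sigma_u$, where $B$ is any matrix with at most $n/2$ columns and $\Sigma_u$ has bounded condition number. With $\lambda=0$ we have $\rho=O(1)$, so Theorem 1 gives $k_0=O(s)$. The number of factors appears in neither $(B_3)$ nor (6). One example is block compound symmetry with up to $n/2$ blocks of any sizes and a common correlation arbitrarily close to one.

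**Remark 3.** The factors need not be elliptical or have any moments. In place of $(B_1)$, let $p\ge2n$ and $x=Bf+u$, where $\dim f\le n/2$ and $u\sim N(0,\Sigma_u)$ is independent of $f$. Then the LC-DF parts of Proposition 2 and of Theorems 1 and 2 hold for $\zeta=0$, with $\phi=\lambda_{\min}(\Sigma_u)$ and $L=\max_j(\Sigma_u)_{jj}$.

The stopping rule of JMW aims at $\hat{\mathcal S}_{k_0}$, which may contain unimportant predictors. Allowing deletions removes them.

> **Algorithm 2: Stepwise LC-DF algorithm**
>
> **Initialization:** Input $(X,\mathbf Y)$, $\lambda$ and $\gamma>0$. Set $\mathcal D=\emptyset$.
>
> **(i) Capped decorrelation.** Proceed as in Algorithm 1, and set $\nu=\gamma\|\Psi\|^2\log p$.
>
> **(ii) Stepwise selection.** If an addition lowers $DR(\mathcal D)$ by more than $\nu$, make the best addition. Otherwise, if a deletion raises it by less than $\nu/2$, make such a deletion. Repeat until neither is possible, and return $\hat{\mathcal S}=\mathcal D$.

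**Theorem 2.** *Assume $(B_1)$–$(B_3)$, $\gamma\ge C\rho^2\sigma^2$ and $b^2\ge C\alpha\rho\gamma\log p/(n\phi)$. Then, w.p.a.1, Algorithm 2 stops after at most $Cs\rho$ moves and $\hat{\mathcal S}=\mathcal S$.*

**Remark 4.** In the setting of Remark 2, with $\gamma\asymp\sigma^2$, the signal condition is $b^2\ge C\sigma^2\log p/(n\phi)$. This order is necessary for exact selection even in the linear model with $\Sigma=\phi I_p$ (Wainwright, 2009).

## 3 Examples

**Example 1.** Let $s$ be even, $N\ge s$, $r=N^{-1/2}$ and $\omega^2=4N/s-1$. Take independent standard normal variables $F_1,F_2,\varepsilon,U_1,\dots,U_p$, and put $T=s^{-1/2}\sum_{j\le s}U_j$. Define
$$z_j=\begin{cases}U_j+(-1)^j\omega F_1,&j\le s,\\ rT+\sqrt{1-r^2}\,U_j,&s<j\le s+N\quad\text{(the decoys)},\\ U_j,&j>s+N.\end{cases}$$
Set $x_j=z_j$ for $j\le s$, and $Y=x_1+\dots+x_s+\varepsilon=\sqrt s\,T+\varepsilon$. For $j>s$ we consider three scenarios:
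$$\text{(I) }x_j=z_j;\qquad\text{(II) }x_j=z_j+\omega F_2;\qquad\text{(III) }x_j=(1+\omega^2)^{1/2}z_j.$$
In (II) and (III), all predictors have the same variance.

**Proposition 3.** *Let $p\ge n^5$, $N^2\log p=o(n)$ and $0\le\lambda\le1$. In all three scenarios $c\le\phi\le1$ and $L_0=4N/s$. The following hold w.p.a.1.*

*(a) In (I) and (II), LC-DF has $k_0\le Cs$, whereas DF has $k_0>N\ge cs\rho_0$. In (I), FR also has $k_0>N$.*

*(b) In (III), LC-DF has $k_0>N\ge cs\rho$.*

Both bounds in Theorem 1 are therefore attained up to constants. With $s=2$, $p=n^5$ and $N\asymp n^{0.49}$, capping shortens the path from more than $N$ steps to a bounded number. Scenario (II) shows that DF has this defect even when the predictors are on a common scale.

**Example 2.** No left transformation improves the worst-case conditioning in Proposition 2. Let $p=4n$. For $i\le2n$, let $x_{2i-1}=\omega F_i+U_{2i-1}$ and $x_{2i}=\omega F_i+U_{2i}$, with independent standard normal $F$'s and $U$'s. Then $\phi=1$, $L\le1+\omega^2$ and $L_{2n}\le1$.

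Put $u_i=(e_{2i}-e_{2i-1})/\sqrt2$. The extreme singular value bounds for $n\times2n$ Gaussian matrices give, w.p.a.1,
$$\sum_iX_{2i}X_{2i}^\top\succeq cn(1+\omega^2)I_n,\qquad\sum_i(Xu_i)(Xu_i)^\top\preceq CnI_n.$$
Taking traces against $\Psi^\top\Psi$ shows that, simultaneously for all matrices $\Psi$,
$$\max_j\|\Psi X_j\|^2\ge c(1+\omega^2)\min_i\|\Psi Xu_i\|^2.$$
Thus the ratio $L/\phi$ cannot be lowered in general, and no decorrelator can replace $L_{\lfloor n/2\rfloor}$ by $L_{2n}$ in that ratio.

## 4 Discussion

One concave program, solved without the response, removes up to $n/2$ factors from the length of a forward path. Example 2 shows that no left transformation can remove the effect of $2n$ factors on the conditioning of the design.

Several limitations remain.

- Example 2 concerns conditioning. We prove path-length lower bounds only for FR, DF and LC-DF.
- For the purely forward path, the required $b^2$ carries a factor $s$. We remove that factor only by allowing deletions.
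- Algorithm 2 needs an upper bound on $\rho\sigma$, and we do not claim that the powers of $\rho$ in Theorem 2 are optimal.
- The ratio $L/\phi$ depends on the scaling of the predictors, and it is large when the idiosyncratic variances are very unequal.
- Nonlinear links are covered only for Gaussian predictors.

## Supplementary material: proofs

We use standard chi-square, Bernstein, covering number and Gaussian singular value bounds without further comment (Vershynin, 2018).

### S.1 Stability of the weights

Let $Z$ be $n\times p$ with $p\ge n$, and let $\Lambda\succeq0$ be diagonal. Put
$$H(w)=ZV_wZ^\top+\Lambda,\qquad F(w)=\log\det H(w)-2n\|w\|_1,$$
and assume $H(0)\succ0$. Let $\hat w$ maximize $F$ over $w\ge0$. Primes denote the same objects for a second pair $(Z',\Lambda')$. Define
$$\mathcal W=\{w\ge0:\ \max_jw_j\le1/(2n),\ \|w\|_1\le1/2\}.$$
Call positive definite matrices $M,M'$ *$\delta$-close* if $e^{-\delta}M'\preceq M\preceq e^\delta M'$ and $|\log\det M-\log\det M'|\le\delta$. The values of $\delta$ add along a chain.

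**Lemma 1.** *We have $\hat w\in\mathcal W$. If $H(w)$ and $H'(w)$ are $\delta$-close for all $w\in\mathcal W$, then $H(\hat w)\preceq e^\delta(2+4\delta)H'(\hat w')$.*

*Proof.* Optimality gives $2n\hat w_j=\hat w_jZ_j^\top H(\hat w)^{-1}Z_j$. Each of these terms is at most $1$, because $\hat w_jZ_jZ_j^\top\preceq H(\hat w)$. Their sum is at most $\operatorname{tr}I_n=n$. Hence $\hat w\in\mathcal W$, and likewise $\hat w'\in\mathcal W$.

Since $|F-F'|\le\delta$ on $\mathcal W$, we have $F'(\hat w')-F'(\hat w)\le2\delta$. Let $t_1,\dots,t_n$ be the eigenvalues of $H'(\hat w')^{-1}H'(\hat w)$. The derivative of $F'$ at $\hat w'$ in the direction $\hat w-\hat w'$ is nonpositive, so
$$\sum_i(t_i-1)\le2n(\|\hat w\|_1-\|\hat w'\|_1).$$
Consequently,
$$\sum_i(t_i-1-\log t_i)\le F'(\hat w')-F'(\hat w)\le2\delta.$$
Every summand is nonnegative and $\log t\le t/2$, so $t_i\le2+4\delta$. Finally, $H(\hat w)\preceq e^\delta H'(\hat w)\preceq e^\delta(2+4\delta)H'(\hat w')$. ∎

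**Lemma 2.** *Let $w\in\mathcal W$.*

*(a) If $Z=Z'+hv^\top$, $\Lambda'=\Lambda$ and $6\|h\|^2\|v\|^2\le n\lambda_{\min}\{H(0)\}$, then $H(w)$ and $H'(w)$ are $3$-close.*

*(b) If $Z'=Z$ and $\Lambda_{ii}=e^{\delta_i}\Lambda'_{ii}$ with $\delta_i\ge0$, then they are $(\sum_i\delta_i)$-close.*

*Proof.* (a) The matrix $O=H(w)^{-1/2}[ZV_w^{1/2},\Lambda^{1/2}]$ has orthonormal rows. Replacing $Z$ by $Z'$ inside the bracket gives $O-E$, where $E$ has rank at most one. Since $\|V_w\|\le3/(2n)$, we have $\|E\|\le1/2$. Thus
$$H(w)^{-1/2}H'(w)H(w)^{-1/2}=(O-E)(O-E)^\top$$
has its eigenvalues in $[1/4,9/4]$. It differs from $I_n$ by a matrix of rank at most two, so at most two eigenvalues differ from $1$. It remains to note that $2\log4<3$.

(b) Change one diagonal entry at a time. Each change has rank at most one and alters the matrix by a factor of at most $e^{\delta_i}$ in the semidefinite order. It therefore alters the log-determinant by at most $\delta_i$. ∎

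### S.2 Proof of Proposition 2 and Remark 3

*Step 1: Gaussian coordinates.* By spherical symmetry, $\Sigma^{-1/2}x_i=R_i\Gamma_i/\|\Gamma_i\|$. Here the $\Gamma_i^\top$ are the rows of an $n\times p$ standard Gaussian matrix $\Gamma$, which is independent of the radii $R=(R_i)$. Hence
$$X=DZ,\qquad Z=\Gamma\Sigma^{1/2},\qquad D=\operatorname{diag}(R_i/\|\Gamma_i\|).$$
With $\Lambda=\lambda D^{-2}$ we have $G(w)=DH(w)D$. So $\hat w$ in (4) maximizes $F$, and
$$\|\mathbb Xu\|^2=(Zu)^\top H(\hat w)^{-1}Zu. \tag{7}$$

Let $M$ attain the minimum defining $L$, and let $P_0$ project onto the range of $\Sigma^{-1/2}M\Sigma^{-1/2}$. This last matrix is $\preceq P_0$, so $\Sigma^{1/2}(I-P_0)\Sigma^{1/2}\preceq\Sigma-M$. Put $\Pi=I_n-P(\Gamma P_0)$, a projection of rank at least $n/2$. Then
$$\|\Pi Z_j\|\le\|\Gamma(I-P_0)\Sigma^{1/2}e_j\|,$$
and the vector on the right has independent centered normal entries of variance at most $L$.

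Let $\mathcal E$ be the event on which the eigenvalue bounds in $(B_1)$ hold and, for all $i$ and $j$,
$$p/2\le\|\Gamma_i\|^2\le2p,\qquad\|\Pi Z_j\|^2\le2nL,\qquad\|Z_j\|^2\le2nL_0.$$
Since $p\ge n$ and $\log p\le cn$, we have $\Pr(\mathcal E)\to1$.

On $\mathcal E$ we have $R_i^2/p\in[1/c_1,c_1]$, so $D_{ii}^2\in[1/(2c_1),2c_1]$. Also $XX^\top/p\succeq(\phi/c_1)I_n$. These facts give the bound on $\|\Psi\|$, the column bound for DF, and
$$H(0)\succeq\phi(2c_1^2)^{-1}I_n. \tag{8}$$
The column bound for LC-DF is (5).

Moreover, for every $w\in\mathcal W$,
$$\operatorname{tr}\{\Pi H(w)\Pi\}\le\tfrac32\cdot2nL+2c_1\lambda n\le3c_1n(L+\lambda).$$
The compression of $H(w)$ to the range of $\Pi$ thus has at most $n/4$ eigenvalues above $12c_1(L+\lambda)$. By the Courant–Fischer theorem, on $\mathcal E$,
$$H(w)\text{ has at least }n/4\text{ eigenvalues}\le12c_1(L+\lambda),\quad\text{for all }w\in\mathcal W. \tag{9}$$

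*Step 2: one direction.* Fix a unit vector $u$. Put $c_2=1/(24c_1^2)$, $v=\sqrt{c_2\phi}\,u$ and $e=\Sigma^{-1/2}v$, so that $\|e\|<1$. We may realize $\Gamma$ as
$$\Gamma=\Gamma'+he^\top,$$
where $h\sim N(0,I_n)$, the rows of $\Gamma'$ are independent $N(0,I_p-ee^\top)$, and $h,\Gamma',R$ are independent. Then $Z=Z'+hv^\top$ with $Z'=\Gamma'\Sigma^{1/2}$.

Let $\Gamma_i^\perp$ be the component of $\Gamma_i$ orthogonal to $e$, which is a function of $\Gamma'$. Put $\Lambda'_{ii}=\lambda\|\Gamma_i^\perp\|^2/R_i^2$. Let $\Pi'$ project onto eigenvectors for the $\lceil n/4\rceil$ smallest eigenvalues of $H'(\hat w')$. If that matrix is undefined, take a fixed projection of the same rank. Then $(Z',\Pi')$ is a function of $(\Gamma',R)$ and is independent of $h$.

Outside an event of probability $e^{-cn}$, for large $n$,
$$\|h\|^2\le2n,\qquad\frac{\|\Gamma e\|^2}{\|e\|^2}\le2n,\qquad\min_i\|\Gamma_i^\perp\|^2\ge\frac p2,\qquad\|\Pi'Zu\|^2\ge\frac{c_2\phi n}8. \tag{10}$$
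For the last inequality, note that $Zu=Z'u+\sqrt{c_2\phi}\,h$. Given $(\Gamma',R)$, the variable $\|\Pi'Zu\|^2/(c_2\phi)$ is noncentral chi-square with $\lceil n/4\rceil$ degrees of freedom. It stochastically dominates the central one.

Suppose that $\mathcal E$ and (10) hold. By (8), Lemma 2(a) applies to the change from $Z$ to $Z'$. Lemma 2(b) then applies to the change from $\Lambda$ to $\Lambda'$, with
$$\sum_i\delta_i=\sum_i\log\frac{\|\Gamma_i\|^2}{\|\Gamma_i^\perp\|^2}\le\frac{2n}{p/2}\le4.$$
So $H(w)$ and $H'(w)$ are $7$-close for all $w\in\mathcal W$. Lemma 1, followed by (9) at $w=\hat w'$ and the closeness at that point, gives
$$H(\hat w)^{-1}\succeq cH'(\hat w')^{-1}\succeq\frac{c}{L+\lambda}\Pi'.$$
For DF, put $0$ in place of both maximizers; the first inequality then follows directly from closeness. By (7) and (10), there is $a=cn/\rho$, not depending on $u$, such that
$$\Pr\big(\mathcal E\cap\{\|\mathbb Xu\|^2<4a\}\big)\le e^{-cn}. \tag{11}$$

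*Step 3: all sparse directions.* Let $A$ be the stated bound on $\max_j\|\mathbb X_j\|^2$. For either procedure, $A/a\le Cm$. On $\mathcal E$, every $m$-sparse $u$ satisfies $\|\mathbb Xu\|\le\sqrt{Am}\,\|u\|$.

Cover the unit sphere of each $m$-dimensional coordinate subspace by a net of mesh $\sqrt{a/(Am)}$. The nets have at most $(Cp^2)^m$ points in total. By (11) and $m\log p\le cn$, w.p.a.1 every net point satisfies $\|\mathbb Xu\|\ge2\sqrt a$. Approximation within the same subspace gives $\|\mathbb Xu\|\ge\sqrt a$ for every $m$-sparse unit vector. ∎

For Remark 3, write $X=\mathbf FB^\top+\mathbf U$ with $\mathbf U=\Gamma\Sigma_u^{1/2}$, and condition on $\mathbf F$. Take $Z=X$, $D=I_n$, $\Lambda'=\Lambda$, $\Pi=I_n-P(\mathbf F)$, $e=\Sigma_u^{-1/2}v$ and $Z'=Z-hv^\top$. The row covariance of $\mathbf U\{I-P(B)\}$ has at least $3p/4\ge3n/2$ eigenvalues of size at least $\phi$. Hence, w.p.a.1,
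$$XX^\top\succeq\mathbf U\{I-P(B)\}\mathbf U^\top\succeq cp\phi I_n.$$
This supplies (8), and the rest of the proof is unchanged.

### S.3 The forward path and the noise

**Lemma 3.** *Suppose that $\max_j\|\mathbb X_j\|^2\le A$ and that $\|\mathbb Xu\|^2\ge a\|u\|^2$ for all $m$-sparse $u$. Put $q=A/a$ and $k^*=\lceil32sq\rceil$, and assume $k^*+s\le m\le n$. For any $\theta$ supported on $\mathcal S$, define*
$$E_k=DR(\hat{\mathcal S}_k)-\|\mathbb Y-\mathbb X\theta\|^2,\qquad\ell_{k+1}=E_k-E_{k+1}.$$
*Then $E_k\le sq\ell_{k+1}$ for $k\le m-s$, and $E_{k^*}\le0$.*

*Proof.* Let $r$ be the residual after $k$ steps, and put $d=\theta-\hat\beta_k$. Then $E_k=2r^\top\mathbb Xd-\|\mathbb Xd\|^2$. The residual is orthogonal to the selected columns, and the greedy choice gives $|r^\top\mathbb X_j|^2\le A\ell_{k+1}$ for the others. Since $d_j=\theta_j$ outside $\hat{\mathcal S}_k$,
$$E_k\le\Phi(\ell_{k+1}),\qquad\Phi(\ell)=\sum_{j\in\mathcal S}\big(2\sqrt{A\ell}\,|\theta_j|-a\theta_j^2\big)_+.$$
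Each summand is at most $q\ell$, which proves the first claim.

Suppose that $E_{k^*}>0$. Then the first $k^*$ gains are positive. For $i\in\mathbb Z$, let $N_i$ count those lying in $(4^{i-1},4^i]$. Just before the first such step, $E_k\le\Phi(4^i)$, and $E_k$ stays positive through the last one. Thus $N_i\le4^{1-i}\Phi(4^i)$.

The $j$th summand of $\Phi(4^i)$ vanishes unless $\theta_j\ne0$ and $2^{-i}<2\sqrt A/(a|\theta_j|)$. Summing the geometric series over those $i$ gives
$$k^*=\sum_iN_i<\sum_{j:\theta_j\ne0}8\sqrt A\,|\theta_j|\cdot\frac{4\sqrt A}{a|\theta_j|}\le32sq,$$
a contradiction. ∎

**Lemma 4.** *Assume $(B_2)$, and put $\xi=\mathbf Y-\mu X\beta$. Let $\mathcal V_l(X)$ be a family of at most $(2p)^d$ subspaces of $\mathbb R^n$, each of dimension at most $d$. Suppose that $\mathcal V_l(OX)=O\mathcal V_l(X)$ for all orthogonal $O$. Then, w.p.a.1,*
$$\max_l\|P(\mathcal V_l)\xi\|\le C\sigma\sqrt{d\log p}.$$

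*Proof.* Write $\xi=\boldsymbol\varepsilon+\boldsymbol\zeta$. Given $X$, the vector $\boldsymbol\varepsilon$ is sub-Gaussian with parameter $\sigma$. A $1/2$-net of each unit sphere and a union bound prove the claim for $\boldsymbol\varepsilon$.

In the Gaussian case, put $t=X\beta$ and split $\boldsymbol\zeta$ into components parallel and orthogonal to $t$. Since $E(t^\top\boldsymbol\zeta)^2\le\sqrt3\,n\sigma^2Et_1^2$, the parallel component has norm $O_P(\sigma)$. By Chebyshev's inequality, the orthogonal component satisfies $\|\boldsymbol\zeta_\perp\|^2\le2n\sigma^2$ w.p.a.1.

The residual of $X$ from its population regression on $t$ has independent, identically distributed centered Gaussian rows. It is independent of $(t,\boldsymbol\zeta)$. So, given $(t,\boldsymbol\zeta)$, the law of $X$ is invariant under orthogonal maps fixing $t$. Take an independent Haar-distributed such map $O$. Then $\max_l\|P(\mathcal V_l)\boldsymbol\zeta_\perp\|$ has the same conditional law as $\max_l\|P(\mathcal V_l)O^\top\boldsymbol\zeta_\perp\|$.

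The vector $O^\top\boldsymbol\zeta_\perp$ is conditionally independent of $X$ and uniform on a sphere in $t^\perp$. It is therefore sub-Gaussian with parameter $\|\boldsymbol\zeta_\perp\|/\sqrt{n-1}$, and the same net argument applies. ∎

Both decorrelators satisfy $\Psi(OX)=O\Psi(X)O^\top$. Hence all subspaces used below have the property required in Lemma 4.

### S.4 Proofs of Theorem 1 and Corollary 1

Take $A$ and $a=cn/\rho$ from Proposition 2, and set $m=4k^*+s+1$. We have $q\asymp\rho$ for LC-DF and $q\asymp\rho_0$ for DF, so $(B_3)$ makes this $m$ admissible. In both cases, w.p.a.1,
$$\|\Psi\|^2/a\le C\alpha/(n\phi). \tag{12}$$

Apply Lemma 3 with $\theta=\mu\beta$, and put $d=\hat\beta_{k^*}-\theta$. The inequality $E_{k^*}\le0$ reads $\|\mathbb Xd\|^2\le2\xi^\top\Psi\mathbb Xd$. Now apply Lemma 4 to the column spaces of $\Psi\mathbb X_{\mathcal D}$ with $|\mathcal D|=m$. This gives
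$$\sqrt a\,\|d\|\le\|\mathbb Xd\|\le C\sigma\|\Psi\|\sqrt{m\log p}.$$
Together with (12), this proves (6). If an important index were missing from $\hat{\mathcal S}_{k^*}$, we would have $\|d\|\ge b$. This proves Theorem 1. ∎

For the corollary, $(A_5)$ gives $L_0\le C$. Hence $\alpha\le\rho\le Cn^{\tau/2}$ and $\rho_0\le Cn^\tau$. It also gives $E(e^{c|\varepsilon|}\mid x)\le C$, which we reduce to $(B_2)$ as follows.

Let $\mathcal B$ be the union of $\{|\varepsilon|>C\log n\}$ and an independent event of probability $n^{-2}$. For a suitable $C$, we have $n^{-2}\le\Pr(\mathcal B\mid x)\le Cn^{-2}$. On $\mathcal B$, replace $\varepsilon$ by $E(\varepsilon\mid\mathcal B,x)$. The sample is unchanged w.p.a.1, and the new error is conditionally centered. By Jensen's inequality it keeps the exponential moment bound and is bounded by $C\log n$. It is therefore conditionally sub-Gaussian with $\sigma^2=C\log n$.

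Squaring the second part of $(A_3)$ and keeping the cross term gives $sn^{6\tau+2\kappa}\log^2p=o(n)$. So $(B_3)$ holds for both procedures. The right side of (6) is at most $Csn^{2\tau}\log^2p/n=o(n^{-2\kappa})$, and Theorem 1 applies. ∎

### S.5 Proof of Theorem 2

Keep $A,a,q,k^*,m$ as above. Let $\bar\theta$ and $\bar r$ be the least squares coefficient and residual of $\mathbb Y$ on $\mathbb X_{\mathcal S}$, and put $\eta=\max_j|\mathbb X_j^\top\bar r|/\sqrt A$.

Apply Lemma 4 to the lines spanned by the vectors $\Psi\{I-P(\mathbb X_{\mathcal S})\}\mathbb X_j$ and by the columns of $\Psi\mathbb X_{\mathcal S}(\mathbb X_{\mathcal S}^\top\mathbb X_{\mathcal S})^{-1}$. This gives, w.p.a.1,
$$\eta^2\le C\sigma^2\|\Psi\|^2\log p,\qquad\max_j|\bar\theta_j-\mu\beta_j|^2\le C\sigma^2\|\Psi\|^2\log p/a.$$
By (12) and the assumptions on $\gamma$ and $b$,
$$\nu\ge4q^2\eta^2,\qquad\min_{j\in\mathcal S}|\bar\theta_j|>\sqrt{A\nu}/a. \tag{13}$$

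For $|\mathcal D|\le4k^*+1$, let $d$ be $\bar\theta$ minus the least squares coefficient on $\mathcal D$. The residual for $\mathcal D$ is $r=\bar r+\mathbb Xd$. Therefore
$$DR(\mathcal D)-DR(\mathcal S)\ge\sum_{j\in\mathcal D\setminus\mathcal S}\big(ad_j^2-2\eta\sqrt A\,|d_j|\big)\ge-|\mathcal D|q\eta^2\ge-|\mathcal D|\nu/4. \tag{14}$$

*Termination.* The initial run of additions follows Algorithm 1. By Lemma 3 with $\theta=\bar\theta$, a run of length $2k^*$ would give $DR(\hat{\mathcal S}_{2k^*})<DR(\mathcal S)-k^*\nu$, contradicting (14). So the run ends at some $k<2k^*$, where $E_k\le sq\nu$. At that point
$$J(\mathcal D):=DR(\mathcal D)-DR(\mathcal S)+\tfrac34\nu|\mathcal D|\le2k^*\nu.$$
Every later move lowers $J$ by more than $\nu/4$, while (14) gives $J(\mathcal D)\ge\nu|\mathcal D|/2$. By induction $|\mathcal D|$ never exceeds $4k^*$, and at most $8k^*$ further moves occur.

*The final set.* For $j\in\mathcal S\setminus\mathcal D$, no addition is possible, so $|\mathbb X_j^\top r|\le\sqrt{A\nu}<a|d_j|$ by (13). For $j\in\mathcal D\setminus\mathcal S$, deleting $j$ costs at most $Ad_j^2$, so $Ad_j^2\ge\nu/2$. By (13), this gives $|\mathbb X_j^\top\bar r|\le\eta\sqrt A<a|d_j|$. If $\mathcal D\ne\mathcal S$, then
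$$a\|d\|^2\le d^\top\mathbb X^\top(r-\bar r)=\sum_{j\in\mathcal S\setminus\mathcal D}d_j\mathbb X_j^\top r-\sum_{j\in\mathcal D\setminus\mathcal S}d_j\mathbb X_j^\top\bar r<a\|d\|^2,$$
which is impossible. ∎

### S.6 Proof of Proposition 1

Let $g(y)=y+\frac12\log\cosh y$ and $\beta=e_1$. Put
$$Y=g^{-1}(x_1)+B\,\mathbb I(x_1<0)\,\iota,$$
where $\iota$ is an independent random sign. The continuous function $B\mapsto E\{x_1g(Y)\}$ equals $1$ at $B=0$. It tends to $-\infty$ as $B\to\infty$, because $E\{g(Y)\mid x\}\ge g^{-1}(x_1)+(B-\log2)/2$ on $\{x_1<0\}$.

Fix a root $B$. Conditions $(A_1)$–$(A_5)$ hold by inspection. The variable $Y^*=g(Y)$ is sub-Gaussian, uncorrelated with $x_1$, and independent of $x_2,\dots,x_p$.

We have $(1+\lambda)\Psi^2=I_n+O_P(n^{-2})$ in operator norm. Work in the inner product defined by this matrix. Uniformly in the indices, $\langle X_j,X_j\rangle=n\{1+o_P(1)\}$, and inner products between distinct members of $\{\mathbf Y^*,X_1,\dots,X_p\}$ are $O_P(\sqrt{n\log p})$. So, w.p.a.1, every Gram matrix of at most $n^{1/4}$ columns is $\succeq(n/2)I$. Projecting out such a set changes $\langle X_j,\mathbf Y^*\rangle$ and $\langle X_j,X_j\rangle$, for $j$ outside the set, by a uniform $O_P(n^{1/4}\log p)$.

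Since $\langle X_1,\mathbf Y^*\rangle=O_P(\sqrt n)$, the gain from adding $x_1$ is $O_P(1)$, uniformly over these sets. On the other hand, the variables $X_j^\top\mathbf Y^*/\|\mathbf Y^*\|$, $j\ge2$, are independent standard normals. More than $n$ of them exceed $\sqrt{\log p}$ w.p.a.1. At each of the first $n^{1/4}$ steps, some unselected unimportant predictor therefore has gain at least $c\log p$, and $x_1$ is not chosen. ∎

### S.7 Proof of Proposition 3

*Eigenvalues and the upper bound.* With the $F_1$ term removed, the map $U\mapsto z$ has an inverse of norm at most $2\sqrt2$, since $r\sqrt N=1$ and $r^2\le1/2$. Adding factors and scaling coordinates up preserve the resulting bound $\Sigma\succeq I_p/8$. Also $\phi\le\beta^\top\Sigma\beta/s=1$.

In (I) and (II) we have $L\le L_2\le1$. Thus $\alpha,\rho\asymp1$ and $s\rho_0\asymp N$, and Theorem 1 gives $k_0\le Cs$ for LC-DF. In (III), $s\rho\le CN$.

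*Population path.* Let $\tilde x$ be $x$ with the $F_2$ terms deleted, and let $\mathcal D$ be a set of fewer than $N$ decoys. Then
$$v:=\operatorname{Var}(T\mid\tilde x_{\mathcal D})=\{1+|\mathcal D|/(N-1)\}^{-1}\ge1/2.$$
A remaining coordinate of $\tilde x$ has correlation $t$ with $T$, where $t=r$ for a decoy, $t=r/2$ for an important predictor, and $t=0$ otherwise. Its residual from $T$ is independent of $(T,\tilde x_{\mathcal D},\varepsilon)$. Its partial correlation with $Y$ given $\tilde x_{\mathcal D}$ is therefore
$$\psi(t)=\frac{t\sqrt s\,v}{\{(1-t^2+t^2v)(sv+1)\}^{1/2}}.$$
The ratio $\psi(t)/t$ is nondecreasing and $\psi(r)\ge r/2$. So the decoys lead all other candidates by at least $r/4$.

*Sample path.* Write $x_j=a_1z_j+a_2F_2$ for $j>s$. In operator norm,
$$XX^\top/p=a_1^2I_n+a_2^2\mathbf F_2\mathbf F_2^\top+O_P(1/n).$$
Indeed, the first $s+N$ columns contribute an error $O_P(N^2n/p)$. The others contribute $O_P(a_1^2\sqrt{n/p}+a_1a_2n/\sqrt p)$.

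For DF, the matrix $(a_1^2+\lambda)\Psi^2$ is thus within a factor $1+O_P(1/n)$, in the semidefinite order, of
$$Q=I_n-(1-\vartheta)P(\mathbf F_2),\qquad\vartheta=\frac{a_1^2+\lambda}{a_1^2+\lambda+a_2^2\|\mathbf F_2\|^2}.$$
For $N$-sparse $u$ and real $u_0$, put
$$y=Xu+u_0\mathbf Y,\qquad\tilde y=\tilde Xu+u_0\mathbf Y,\qquad V=\operatorname{Var}(\tilde x^\top u+u_0Y)\ge c\sum_{j>s}u_j^2.$$
In each scenario $\vartheta a_2^2\|\mathbf F_2\|^2\le2$, so
$$\big|y^\top Qy-\|\tilde y\|^2\big|\le3\|P(\mathbf F_2)\tilde y\|^2+4\Big(\sum_{j>s}u_j\Big)^2.$$
The vector $\mathbf F_2$ is independent of $(\tilde X,\mathbf Y)$. A union bound over supports shows that the right side is $O_P(N\log p)V$, uniformly in $(u,u_0)$. Likewise $\|\tilde y\|^2=nV\{1+O_P(\delta)\}$ uniformly, where $\delta=\sqrt{N\log p/n}=o(r)$. Hence
$$(a_1^2+\lambda)\|\Psi y\|^2=nV\{1+O_P(\delta)\}\quad\text{uniformly}. \tag{15}$$

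Two-sided bounds on quadratic forms pass to Schur complements. All the relevant sample partial correlations are therefore within $O_P(\delta)$ of their population values. Forward selection maximizes the absolute partial correlation, so w.p.a.1 DF selects the $N$ decoys first. In (I) we have $Q=I_n$, and the same argument covers FR.

In (III), (15) gives $\max_jX_j^\top G(0)^{-1}X_j<2n$ w.p.a.1. Then $w=0$ solves (4), and LC-DF coincides with DF. ∎
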